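\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\alg}[1]{\textbf{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title[Distributed Scheduling beyond Logarithmic Efficiency]
{Distributed Wireless Scheduling beyond Logarithmic Efficiency,
with Carrier Sensing and Power Back-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the scheduling of randomly arriving packets on wireless links in the
physical (SINR) model. For sublinear, length-monotone power assignments with a
factor-two margin over the noise, \'Asgeirsson, Halld\'orsson and Mitra gave a
distributed algorithm that stabilizes an $\Omega(1/\log\Delta)$ fraction of the
throughput region, where $\Delta$ is the ratio of the largest to the smallest link
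length. For the same networks we obtain $\Omega(1/\log\log\Delta)$ in every metric
space, and a constant in fading metrics, such as the plane with path-loss exponent
above $2$. Under Bernoulli arrivals every expected queue stays polylogarithmic in
$\Delta$, whatever the number of links. Different links exchange no messages, and
know only the range of each other's lengths and signal strengths. The algorithm
uses a common clock and a more capable radio than theirs: both ends of a link send
and sense pulses, share their readings, and may lower, but never exceed, the
prescribed power. Some addition is necessary. With fixed mean power and
acknowledgements alone, we show that the worst-case fraction is
$O(\log\log\Delta/\log\Delta)$.
\end{abstract}

\maketitle

\section{Introduction}

Wireless links that share a channel must decide when to transmit, often with no
coordinator and no map of the network. When packets arrive at random, the first
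requirement on these decisions is \emph{stability}: the queues should stay bounded.
Tassiulas and Ephremides \cite{TE} identified the arrival rates for which some
policy is stable. The \emph{efficiency ratio} of an algorithm is the fraction of
this throughput region that it can serve.

We work in the SINR model, where interference accumulates and decays with distance.
\'Asgeirsson, Halld\'orsson and Mitra \cite{AHM} showed that in this model an
efficiency independent of the number $n$ of links needs no knowledge of the
topology. Their algorithm \alg{Reflect} has efficiency $\Omega(\Delta^{-\alpha})$
for every sublinear, length-monotone power assignment with a factor-two margin over
the noise. Here $\alpha$ is the path-loss exponent and $\Delta$ is the ratio of the
extreme link lengths. If the length classes take turns by a common clock, the
efficiency becomes $\Omega(1/\log\Delta)$. Except for linear power, they left open
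whether the dependence on $\Delta$ can be removed.

We remove it in fading metrics, which include the plane with $\alpha>2$, for this
whole class of assignments. In arbitrary metrics we reduce the loss to
$O(\log\log\Delta)$, and to a constant if all signal-to-noise ratios are at least
a fixed positive power of $\Delta$. The control overhead and the expected queue
lengths are independent of $n$.

These gains use abilities that \alg{Reflect} does without. Our links sense the
channel at both ends, their receivers emit pulses, and they may transmit below the
prescribed power. Pulses travel over the same channel as the data, and their time
is charged to the algorithm. We also prove that the model has to be extended in some
way. With fixed powers and only acknowledgements as feedback, the bound
$\Omega(1/\log\Delta)$ is optimal up to a factor $O(\log\log\Delta)$.

The idea is to give each link a weight, which settles conflicts and which tends to
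double while the link is congested. A geometric inequality shows that, for
\emph{any} weights, conflicts cost only a small fraction of the total weight. The
total therefore grows slowly, so no link can be congested often. A localized form of
the inequality makes this argument independent of $n$.

Section~\ref{sec:alg} gives the algorithm and the results. Section~\ref{sec:prelim}
collects definitions, and Section~\ref{sec:related} discusses earlier work. Stability
is proved in Section~\ref{sec:proof} and the impossibility result in
Section~\ref{sec:lower}.

\section{Algorithm and Results}\label{sec:alg}

Each of the $n$ links $u$ has a sender $s_u$ and a receiver $r_u$ in a metric space,
a prescribed power $P_u$, and an arrival rate $m_u$. Write $d_{uv}=d(s_u,r_v)>0$,
$\ell_u=d_{uu}$, $\mu_u=\ell_u^\alpha$ and $\Delta=\ell_{\max}/\ell_{\min}$. Let
$\beta>0$ be the SINR threshold and $N$ the noise, which is positive unless stated
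otherwise. Logarithms are binary. Define the \emph{headroom} $H_u$ and two
parameters by
\[
H_u=\frac{P_u}{\beta N\mu_u},\qquad \Sigma=\frac{H_{\max}}{H_{\min}},\qquad
h=\log(2\Delta\Sigma).
\]
We make the following assumptions.
\begin{enumerate}
\item[(A1)] $H_u\ge2$ for all $u$. This is the assumption $c_u\le2\beta$ of \cite{AHM}.
\item[(A2)] There is a common clock. Link $u$ knows $\alpha,\beta,N$, its own
$\ell_u,P_u,m_u$, and the values $\ell_{\min},\ell_{\max},H_{\min},H_{\max}$.
\item[(A3)] Either end of $u$ can transmit at any power up to $P_u$ and, while
silent, can sense the total power it receives. The two ends act as one agent,
sharing state and readings at no cost.
\end{enumerate}

The links are divided into $G$ \emph{groups}. If the metric is fading and $P$ is
sublinear, we use one group. Otherwise, link $u$ belongs to group
$\lfloor\log\log H_u\rfloor$, and
$G=\lfloor\log\log H_{\max}\rfloor-\lfloor\log\log H_{\min}\rfloor+1$.
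The groups take turns to run a \emph{phase}, during which the other groups are
silent. Let $\eta$ be a sufficiently small constant with $1/\eta$ an integer, and put
\[
\kappa=\max\{1,2\cdot3^\alpha\beta\},\qquad \eps=\frac1{20\kappa^2},\qquad
R=\lceil h/\eta\rceil,\qquad x_u=8Gm_u .
\]

Let $b_u$ be the power of two in $[\mu_u,2\mu_u)$. Link $u$ maintains a power of two
$\rho_u$. Its \emph{weight} is $w_u=\rho_ub_u$ and its \emph{type} is
$(b_u,\rho_u)$. Put $e_{uu}=0$ and, for $u\ne v$,
\[
g_{uv}=d_{uv}^{-\alpha}+d_{vu}^{-\alpha},\qquad
e_{uv}=\min\{\rho_u,\rho_v\}\,b_ub_v\,g_{uv}.
\]

\begin{algorithm}[ht]
\caption{Echo (one phase, at each link $u$ of the active group)}
Set $\rho_u\leftarrow1$. Then run the following \emph{frame} $R$ times, each time
with fresh coins and with the sets $X,X',Y,Z$ initially empty.
\begin{enumerate}
\item Join $X$ with probability $x_u$, regardless of the queue.
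\item If $u\in X$ and $\sum_{v\in X:\,w_v\ge w_u}e_{uv}/w_u\le\eps$, join $X'$.
\item If $u\in X'$ and $\sum_{v\in X'}e_{uv}/w_u\le\eps$, join $Y$.
\item In slots $j=0,\dots,R$, each link $v$ already in $Z$ sends a tone from $s_v$
at power $p_v$. If $u\in Y$ and $\rho_u=2^j$, read the power $N+I_u$ at $r_u$ in
slot $j$. Round it up to a power of $16/15$ and multiply by $\frac54\beta\mu_u$ to
get $p_u$. If $p_u\le P_u$, join $Z$.
\item For $\theta$ slots, if $u\in Z$, send queued packets at power $p_u$.
\item For each type $(b,\rho)$, draw a bit $\xi_u(b,\rho)$ with mean
$x_u\min\{1,w_u/(\rho b)\}$. Double $\rho_u$ if
\[
\zeta_u=\sum_v\xi_v(b_u,\rho_u)\,\frac{e_{uv}}{\min\{w_u,w_v\}}
\]
is at least a threshold drawn uniformly from $\{\eta,2\eta,\dots,1\}$.
\end{enumerate}
\end{algorithm}

The channel computes the sums in Steps 2, 3 and 6. Each has the form
$\sum_{v\ne u}f_v(\tau)g_{uv}$, where $\tau$ is the type of $u$, and $v$ can compute
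$f_v(\tau)\in[0,2\ell_{\max}^\alpha]$ from $\tau$ and its own state. We devote two
slots to each possible type $\tau$. Every link $v$ sends a pulse of power
$\beta N\Delta^{-\alpha}f_v(\tau)\le2\beta N\ell_{\min}^\alpha\le P_v$, from $s_v$ in
the first slot and from $r_v$ in the second. A link of type $\tau$ listens at its
silent end, adds the two readings, and subtracts the noise and its own pulses. The
result is used for one comparison, with a threshold of order $N\Delta^{-\alpha}$. We
treat such comparisons as exact.

There are $O(h^2)$ types, so the steps other than Step 5 take a fixed number
$\theta=O(h^2)$ of slots. This defines $\theta$. Half of each frame is thus
available for data.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Then \alg{Echo} never exceeds the prescribed powers and has
efficiency ratio at least $\gamma=\eta/(8G)$, where
\begin{enumerate}
\item[(a)] $G=1$ if the metric is fading and $P$ is sublinear;
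\item[(b)] $G\le2+\log\bigl(1+\log\Sigma/\log H_{\min}\bigr)$ for every metric and
every $P$.
\end{enumerate}
The constant $\eta$ depends only on $\alpha,\beta$ and, in (a), the fading constants.
If the rates lie in $\gamma$ times the throughput region, then at all times the
expected queue of a link $u$ with $m_u>0$ is $O(Gh^3+\Ex[A_u^2]/m_u)$, where $A_u$ is
its number of arrivals in a slot.
\end{theorem}

The next statement specializes this to the networks of \cite{AHM}. We take
$\Delta\ge4$ in asymptotic bounds.

\begin{corollary}\label{cor:sub}
Assume (A1)--(A3), and let $P$ be sublinear and length-monotone. Then \alg{Echo} has
efficiency ratio $\Omega(1/\log\log\Delta)$ in every metric. The ratio is $\Omega(1)$
if the metric is fading, or if $H_{\min}\ge\Delta^c$ for a fixed $c>0$. It is also
$\Omega(1)$ for $N=0$, if the algorithm is run with a small fictitious noise. For
Bernoulli arrivals within these ratios, the expected queues are
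$O(\log^3\Delta\log\log\Delta)$.
\end{corollary}

\begin{corollary}\label{cor:pc}
Assume (A2) and (A3) with no limit on the powers, and let the links know $n$ in place
of the headrooms. In every metric, \alg{Echo} with $G=1$ and $h=\log(2\Delta n)$ has
constant efficiency ratio with respect to the throughput region of arbitrary,
time-varying power control.
\end{corollary}

Call an algorithm \emph{acknowledgement-based} if only senders use the channel, always
at power $P_u$, and all follow one rule. This rule may depend on the link's own length,
rate, arrivals, private coins and past successes. It may also use a common clock,
shared coins, and global parameters such as $n$ and $\Delta$.

\begin{theorem}\label{thm:lower}
For arbitrarily large $\Delta$ there is a network on the line, with $N=0$ and mean
power $P_u=\ell_u^{\alpha/2}$, on which every acknowledgement-based algorithm has
efficiency ratio $O(\log\log\Delta/\log\Delta)$.
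\end{theorem}

On these networks \alg{Echo} has constant efficiency, by Corollary~\ref{cor:sub}.

\section{Some Preliminaries}\label{sec:prelim}

Fix $\alpha>0$. When a set $S$ of links transmits with powers $p$, a link $u\in S$
succeeds if and only if
\[
p_u/\mu_u\ \ge\ \beta\Bigl(N+\sum_{v\in S\setminus\{u\}}p_vd_{vu}^{-\alpha}\Bigr).
\]
We call $S$ \emph{feasible} if all its links succeed under the prescribed powers $P$.
We use \emph{affectance} in the untruncated, noise-free form
$a_v(u)=p_vd_{vu}^{-\alpha}\mu_u/p_u$. A set $S$ is \emph{admissible} if, for some
positive powers,
\begin{equation}\label{eq:adm}
\sum_{v\in S\setminus\{u\}}a_v(u)\le1/\beta\qquad\text{for all }u\in S.
\end{equation}
Feasible sets are admissible, and both properties pass to subsets.

The assignment $P$ is \emph{length-monotone} if $\ell_u\le\ell_v$ implies
$P_u\le P_v$, and \emph{sublinear} if it implies $P_u/\mu_u\ge P_v/\mu_v$. Together
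these give $\Sigma\le\Delta^\alpha$. A metric is \emph{fading} if, for some fixed
$\alpha'<\alpha$, every ball of radius $2^kr$ with $k\ge0$ is covered by
$O(2^{k\alpha'})$ balls of radius $r$.

Queues start empty. Arrivals are independent across links and i.i.d.\ over time, with
finite second moments. The network is \emph{stable} if the expected queues are bounded
over time. The \emph{throughput region} $\Lambda$ is the convex hull of the indicator
vectors of the feasible sets \cite{TE}. An algorithm has \emph{efficiency ratio} at
least $\gamma$ if it is stable whenever $(m_u)\in\gamma\Lambda$. By definition, every
$x\in\eta\Lambda$ can be written as
\begin{equation}\label{eq:dec}
x=\sum_i\lambda_i\mathbf 1_{S_i},\qquad S_i\text{ feasible},\quad \lambda_i\ge0,
\quad\sum_i\lambda_i=\eta .
\end{equation}

From queueing theory we need only Kingman's bound \cite{King}. If $U_0=0$ and
$U_{k+1}\le(U_k+V_k)^+$, where the $V_k$ are i.i.d.\ with negative mean, then
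$\Ex U_k\le\Ex[V_0^2]/(2|\Ex V_0|)$ for all $k$.

Let $\delta_{uv}$ be the least distance between an end of $u$ and an end of $v$. Let
$D_{uv}$ be the diameter of $\{s_u,r_u,s_v,r_v\}$. Note that $D$ obeys the triangle
inequality. For links $u,v$, positive weights $w$ and sets $S,S'$, define
\[
W_{uv}=\Bigl(\frac{\ell_u}{\ell_u+\delta_{uv}}\Bigr)^{\alpha},\qquad
c_w(u,v)=\min\{w_uW_{vu},\,w_vW_{uv}\},\qquad
\En(S,S')=\sum_{u\in S,\,v\in S'}\frac{\mu_u\mu_v}{D_{uv}^\alpha}.
\]
We write $w(S)$ and $\mu(S)$ for sums over $S$. Whenever a link $o$ has been fixed, we
put $t_v=\mu_v/d_{vo}^{\alpha}$. Hidden constants depend only on $\alpha$, $\beta$
and, where relevant, the fading constants. In
Lemmas~\ref{lem:basic}--\ref{lem:few} they do not depend on $\eta$.

\section{Related work}\label{sec:related}

Pei and Vullikanti \cite{PV} also obtain an efficiency inversely proportional to the
number of length classes. In terms of $n$, distributed algorithms with efficiency
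$\Omega(1/\log^2n)$ are due to Kesselheim \cite{K12} and to \'Asgeirsson,
Halld\'orsson and Mitra \cite{AHM2}. The latter use carrier sensing and also treat
power control. Halld\'orsson, Holzer, Mitra and Wattenhofer \cite{HHMW} sharpened these
bounds, leaving a loss of at least $\log n$.

For fading metrics, Halld\'orsson and Tonoyan approximate weighted capacity with
power control within $O(\log^*\Delta)$ \cite{HT1}, and within $O(\log\log\Delta)$
using suitable oblivious powers \cite{HT2}. These results give centralized schedulers
with the corresponding efficiencies. A distributed version for static scheduling is
sketched in \cite{HT2}.

Chaporkar and Proutiere \cite{CP} approach the full throughput region without message
passing, using interference measurements. Their efficiency is higher than ours.
It comes from a randomized search over network-wide schedules, for which we know of no
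bound on convergence time or queues that is independent of $n$. The contribution of
Theorem~\ref{thm:main} is a constant or doubly logarithmic loss together with such a
bound. We do not settle whether this is possible with a constant loss in arbitrary
metrics when the headroom is small. Nor do we treat the asynchronous setting, in which
the basic form of \alg{Reflect} works.

Several ingredients are borrowed. Step 4 and the proof of Lemma~\ref{lem:power}(a)
follow Kesselheim's sequential power assignment \cite{K11}, with links ordered by
$\rho$ instead of length. Pulses from receivers are used in FlashLinQ \cite{Flash}. The
doubling rule is an instance of multiplicative weights \cite{AHK}. The product
estimates in Lemmas~\ref{lem:local} and~\ref{lem:power}(b) were suggested by the bounds
of Frazier, Nazarov and Verbitsky for quasi-metric kernels \cite{FNV}.
Lemma~\ref{lem:point}(a) is the nearest-receiver argument of \cite{AHM}, and the final
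reduction to a single queue follows that paper too. The network of
Theorem~\ref{thm:lower} adapts the trees used in \cite{HT2} against two particular
algorithms. Kesselheim \cite{K12} proved a limit for acknowledgement-based algorithms
that have no common clock.

\section{Proof of Stability}\label{sec:proof}

Let the rates lie in $\gamma\Lambda$, so that $x\in\eta\Lambda$. In particular
$x_u\le\eta$. Until Section~\ref{sec:queues} we consider one phase and ignore the links
outside the active group.

\subsection{Admissible sets}

\begin{lemma}\label{lem:basic}
Let $S$ be admissible.
\begin{enumerate}
\item[(a)] $\sum_{v\in S}W_{uv}W_{vu}=O(1)$ for each $u\in S$.
\item[(b)] For any point and any $r>0$, only $O(1)$ links of $S$ have length at least
$r$ and an end within $5r$ of the point.
\item[(c)] $\En(S,S)=O(\mu(S))$.
\item[(d)] If the ends of the links of $S$ form a set of diameter at most $r$, then
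$\mu(S)=O(r^\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $d_{uv}d_{vu}\le(\ell_u+\delta_{uv})(\ell_v+\delta_{uv})$. If $\delta_{uv}$ is
attained by two senders or two receivers, this is the triangle inequality applied to
each factor. Otherwise one factor equals $\delta_{uv}$ and the other is at most
$\delta_{uv}+\ell_u+\ell_v$. Hence, for $u\ne v$,
\[
W_{uv}W_{vu}\le\frac{\mu_u\mu_v}{(d_{uv}d_{vu})^\alpha}=a_v(u)a_u(v).
\]
Since $a_u(v)\le1/\beta$, Eqn.~\eqref{eq:adm} bounds the sum in (a) by $1+\beta^{-2}$.

For numbers $y_u\ge0$ we have
$2y_uy_v\sqrt{a_v(u)a_u(v)}\le y_u^2a_v(u)+y_v^2a_u(v)$. Therefore
\[
\sum_{u,v\in S}y_uy_v\sqrt{W_{uv}W_{vu}}\le(1+1/\beta)\sum_{u\in S}y_u^2 .
\]
For (b), let $y$ be the indicator of the links in question. Any two of them have
$W_{uv}\ge11^{-\alpha}$, so there are at most $11^\alpha(1+1/\beta)$. For (c), take
$y_u=\sqrt{\mu_u}$ and use $\ell_u+\delta_{uv}\le2D_{uv}$. For (d), combine (c) with
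$\En(S,S)\ge\mu(S)^2/r^\alpha$.
\end{proof}

\begin{lemma}\label{lem:cross}
For all sets $S,S'$ we have $\En(S,S')\le2^\alpha(\En(S,S)+\En(S',S'))$.
\end{lemma}

\begin{proof}
Let $M_r(S,S')$ be the sum of $\mu_u\mu_v$ over $u\in S$, $v\in S'$ with
$D_{uv}\le r$. For such a pair put
\[
f(u)=\mu(\{z\in S':D_{uz}\le r\}),\qquad f'(v)=\mu(\{z\in S:D_{zv}\le r\}).
\]
Both are positive, and $f'(v)\le\mu(\{z\in S:D_{uz}\le2r\})$. Summing over $v$ first,
the sum of $\mu_u\mu_vf'(v)/f(u)$ over these pairs is at most $M_{2r}(S,S)$. Likewise,
the sum of $\mu_u\mu_vf(u)/f'(v)$ is at most $M_{2r}(S',S')$. For each pair one of the
two ratios is at least $1$, so
\[
M_r(S,S')\le M_{2r}(S,S)+M_{2r}(S',S').
\]
Now integrate against $\alpha r^{-\alpha-1}\,dr$ over $r>0$.
\end{proof}

The next lemma is the key step. Its constant does not depend on the weights.

\begin{lemma}\label{lem:key}
For admissible $S,S'$ and any positive weights $w$,
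\[
\sum_{u\in S,\,v\in S'}c_w(u,v)=O(w(S)+w(S')).
\]
\end{lemma}

\begin{proof}
Consider first the pairs with $\delta_{uv}>\max\{\ell_u,\ell_v\}$. They have
$D_{uv}\le3\delta_{uv}$, and so
\[
c_w(u,v)\le3^\alpha\min\Bigl\{\frac{w_u}{\mu_u},\frac{w_v}{\mu_v}\Bigr\}
\frac{\mu_u\mu_v}{D_{uv}^\alpha}.
\]
Let $S_t=\{u\in S:w_u/\mu_u>t\}$, and define $S'_t$ likewise. By
Lemmas~\ref{lem:cross} and~\ref{lem:basic}(c), these pairs contribute at most
\[
3^\alpha\int_0^\infty\En(S_t,S'_t)\,dt
=O\Bigl(\int_0^\infty(\mu(S_t)+\mu(S'_t))\,dt\Bigr)=O(w(S)+w(S')).
\]

Say that $u$ \emph{covers} $v$ if $\ell_v\le\ell_u$ and $\delta_{uv}\le\ell_u$. In each
remaining pair one link covers the other. By symmetry, it suffices to treat the pairs
in which $u\in S$ covers $v\in S'$. For each such $v$, fix a shortest link
$\pi(v)\in S$ that covers it. With $z=\pi(v)$ we have $\ell_v\le\ell_z\le\ell_u$ and
\begin{equation}\label{eq:cover}
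\delta_{uz}\le\delta_{uv}+\ell_v+\delta_{vz}\le\delta_{uv}+2\ell_z\le3\ell_u .
\end{equation}

Suppose that $\delta_{uz}\le4\ell_z$. Then $u$ has an end within $5\ell_z$ of $s_z$.
By Lemma~\ref{lem:basic}(b), each $v$ lies in $O(1)$ such pairs. As
$c_w(u,v)\le w_v$, they contribute $O(w(S'))$.

Suppose instead that $\delta_{uz}>4\ell_z$. Then \eqref{eq:cover} gives
$\delta_{uv}\ge\delta_{uz}-2\ell_z\ge(\delta_{uz}+\ell_z)/3$ and
$W_{uz}\ge4^{-\alpha}$. Hence
\[
c_w(u,v)\le w_uW_{vu}\le3^\alpha w_u\frac{\mu_v}{\mu_z}W_{zu}
\le12^\alpha w_u\frac{\mu_v}{\mu_z}W_{zu}W_{uz}.
\]
The links $v\in S'$ with $\pi(v)=z$ have both ends within $3\ell_z$ of $s_z$, so their
$\mu_v$ sum to $O(\mu_z)$ by Lemma~\ref{lem:basic}(d). Summing next over $z\in S$ with
Lemma~\ref{lem:basic}(a) gives $O(w_u)$ for each $u$. These pairs contribute $O(w(S))$.
\end{proof}

We also need to know how a feasible set looks from a single receiver.

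\begin{lemma}\label{lem:point}
Fix a link $o$. Let $S$ be a feasible set whose headrooms differ by a factor of at
most $K$. Then
\begin{enumerate}
\item[(a)] $\sum_{v\in S}\min\{1,t_v\}=O(\log2K)$;
\item[(b)] after $O(1)$ links are removed from $S$, we have
$\sum_{v\in S}\log(1+t_v)=O(\log2K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under the prescribed powers, $a_v(y)=(H_v/H_y)\,\mu_v/d_{vy}^\alpha$.

(a) By splitting $S$ into at most $\log2K$ classes, we may assume $K=2$. Let $y\in S$
have its receiver nearest to $r_o$, at distance $r$. A link with $d_{vo}<r/2$ has
length above $r/2$, so there are $O(1)$ such links by Lemma~\ref{lem:basic}(b). Every
other $v\ne y$ has $d_{vy}\le d_{vo}+r\le3d_{vo}$, and hence
$t_v\le2\cdot3^\alpha a_v(y)$. Now apply \eqref{eq:adm}.

(b) By (a), the links with $t_v\le1$ contribute $O(\log2K)$, and there are
$O(\log2K)$ others. Give each of the others the interval $[d_{vo},\ell_v]$. By
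Lemma~\ref{lem:basic}(b), every number lies in $O(1)$ of these intervals. They can
therefore be split into $O(1)$ families of disjoint intervals. If $z$ follows $v$ in a
family, then $d_{zv}\le d_{zo}+d_{vo}+\ell_v\le3d_{zo}$. From $a_z(v)\le1/\beta$ we get
$t_z\le3^\alpha H_v/(\beta H_z)$, and so
\[
\log(1+t_z)\le O(1)+\log H_v-\log H_z .
\]
Remove the first link of each family. The remaining sums telescope to $O(\log2K)$.
\end{proof}

We now localize Lemma~\ref{lem:key} around one link.

\begin{lemma}\label{lem:local}
For each link $o$ there are numbers $\phi_v>0$ such that
\begin{enumerate}
\item[(a)] $W_{ov}\le4^\alpha\phi_v$ for all $v$;
\item[(b)] $\sum_vx_v\phi_v\mu_v\le\eta\,2^{O(h)}\ell_{\max}^\alpha$;
\item[(c)] $\sum_{u,v}x_ux_v\phi_uc_w(u,v)\le O(\eta)\sum_vx_v\phi_vw_v$ for all
positive weights $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale so that $\ell_{\max}=1$. Let $k(v)$ be the least integer $k\ge0$ with
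$D_{ov}\le2^k$, and put
\[
\nu_k=2^{-\alpha k}\sum_{v:\,k(v)=k}x_v\mu_v .
\]
By \eqref{eq:dec} and Lemma~\ref{lem:basic}(d), $\nu_k\le C_0\eta$ for a constant
$C_0$. Since $2^{-\alpha k(v)}\mu_v\le\min\{1,t_v\}$, Eqn.~\eqref{eq:dec} and
Lemma~\ref{lem:point}(a) give
\begin{equation}\label{eq:nu}
\sum_k\nu_k=O(\eta h).
\end{equation}
Let $B=(2^\alpha-1)/(C_0\eta)$ and define
\[
\psi_k=\prod_{i<k}(1+B\nu_i)=1+B\sum_{i<k}\nu_i\psi_i,\qquad
\phi_v=2^{-\alpha k(v)}\psi_{k(v)} .
\]
From $D_{ov}\le\delta_{ov}+2$ we get $1+\delta_{ov}\ge2^{k(v)-2}$, which proves (a).
Next,
\begin{equation}\label{eq:inner}
\sum_{u:\,k(u)<k}x_u\phi_u\mu_u=\sum_{i<k}\nu_i\psi_i\le\psi_k/B .
\end{equation}
By \eqref{eq:nu}, $\psi_k\le\exp(B\sum_i\nu_i)=2^{O(h)}$ for all $k$. This proves (b).

For (c), note that $2^{-\alpha k}\psi_k$ is multiplied by a factor in
$[2^{-\alpha},1]$ when $k$ grows by one. So a pair with $k(u)\ge k(v)-2$ has
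$\phi_u\le4^\alpha\min\{\phi_u,\phi_v\}$. It follows that
$\phi_uc_w(u,v)\le4^\alpha c_{w'}(u,v)$, where $w'_v=\phi_vw_v$. By \eqref{eq:dec} and
Lemma~\ref{lem:key}, these pairs contribute at most
\[
O(1)\sum_{i,j}\lambda_i\lambda_j\bigl(w'(S_i)+w'(S_j)\bigr)
=O(\eta)\sum_vx_v\phi_vw_v .
\]
For the other pairs, fix $v$, write $k=k(v)$, and let $k(u)\le k-3$. Then
\[
\delta_{uv}\ge D_{ov}-D_{ou}-\ell_v\ge2^{k-1}-2^{k-3}-1\ge2^{k-2},
\]
so $c_w(u,v)\le w_vW_{uv}\le4^\alpha2^{-\alpha k}w_v\mu_u$. By \eqref{eq:inner}, the sum
of $x_u\phi_uc_w(u,v)$ over these $u$ is at most
$4^\alpha\phi_vw_v/B=O(\eta)\phi_vw_v$. Multiply by $x_v$ and sum over $v$.
\end{proof}

\subsection{Choosing the powers}

Fix a frame, and write $y\prec z$ for $\rho_y<\rho_z$. If $\rho_z\ge\rho_y$ and
$z\ne y$, then $e_{yz}=w_yb_zg_{yz}$. Step 3 therefore ensures that
\begin{equation}\label{eq:K}
\sum_{z\in Y\setminus\{y\}:\,\rho_z\ge\rho_y}
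\mu_z\bigl(d_{yz}^{-\alpha}+d_{zy}^{-\alpha}\bigr)\le\eps\qquad(y\in Y).
\end{equation}
In particular, $\ell_z\le d_{yz}$ whenever $y\prec z$ in $Y$. For $z\in Y$, Step 4 gives
\begin{equation}\label{eq:p}
\tfrac54\beta\le\frac{p_z}{\mu_z(N+I_z)}\le\tfrac43\beta,\qquad
I_z=\sum_{y\in Z:\,y\prec z}p_yd_{yz}^{-\alpha}.
\end{equation}

\begin{lemma}\label{lem:power}
Let $o\in Y$.
\begin{enumerate}
\item[(a)] If $o\in Z$, then every transmission of $o$ in Step 5 succeeds.
\item[(b)] $p_o\le\frac32\beta N\mu_o\prod_{z\in Z:\,z\prec o}(1+2\kappa t_z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $y$ and $z$ range over $Z$, and $J_z=p_zd_{zo}^{-\alpha}$. For
$y\prec z$ we have $d_{yo}\le d_{yz}+\ell_z+d_{zo}\le3\max\{d_{yz},d_{zo}\}$. Thus
\[
(d_{yz}d_{zo})^{-\alpha}\le
3^\alpha d_{yo}^{-\alpha}\bigl(d_{zo}^{-\alpha}+d_{yz}^{-\alpha}\bigr).
\]
Together with \eqref{eq:p}, this yields
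\begin{equation}\label{eq:J}
J_z\le\kappa t_z\Bigl(N+\sum_{y\prec z}J_y\Bigr)
+\kappa\sum_{y\prec z}J_y\,\mu_zd_{yz}^{-\alpha}.
\end{equation}

(a) Let $I'$ be the sum of $J_z$ over $z\ne o$ with $\rho_z\ge\rho_o$. Sum
\eqref{eq:J} over these $z$, using \eqref{eq:K} at $o$ for the first term and at each
$y$ for the second. Since $J_o\le\kappa(N+I_o)$ and $4\kappa^2\eps=1/5$,
\[
I'\le2\kappa\eps\,(N+I_o+J_o+I')\le\tfrac15(N+I_o)+\tfrac15I'.
\]
So noise and interference at $r_o$ total at most $\frac54(N+I_o)$. By \eqref{eq:p}, the
signal is at least $\beta$ times this.

(b) For $2^j\le\rho_o$, let $K_j=N+\sum_{z:\,\rho_z<2^j}J_z$. Let
$\tau_i=\sum_{z:\,\rho_z=2^i}t_z$. Summing \eqref{eq:J} over the $z$ with $\rho_z<2^j$
and using \eqref{eq:K} gives
$K_j\le N+\kappa\sum_{i<j}\tau_iK_i+\kappa\eps K_j$. As $\kappa\eps\le1/20$,
\[
K_j\le\tfrac98N+2\kappa\sum_{i<j}\tau_iK_i .
\]
By induction,
$K_j\le\frac98N\prod_{i<j}(1+2\kappa\tau_i)
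\le\frac98N\prod_{z:\,\rho_z<2^j}(1+2\kappa t_z)$.
For $2^j=\rho_o$ we have $K_j=N+I_o$, and \eqref{eq:p} completes the proof.
\end{proof}

The power limit is rarely the reason that a link withdraws.

\begin{lemma}\label{lem:cap}
For every link $o$ and every frame, $\Pr[o\in Y\setminus Z\mid o\in X]=O(\eta)$.
\end{lemma}

\begin{proof}
Let $U=\{v\ne o:d_{vo}\ge\ell_o\}$ and $f_v=\min\{1,\,6\kappa\log(1+t_v)/\log H_o\}$.
Suppose that $o\in Y\setminus Z$, so $p_o>P_o$. Then the product in
Lemma~\ref{lem:power}(b) exceeds $\frac23H_o\ge H_o^{1/3}$. By \eqref{eq:K}, all its
links lie in $X\cap U$. Since $1+2\kappa t\le(1+t)^{2\kappa}$, it follows that
$\sum_{v\in X\cap U}f_v\ge1$. This event is independent of $o\in X$, and by Markov's
inequality it has probability at most $\sum_{v\in U}x_vf_v$. By \eqref{eq:dec}, it
remains to show that $\sum_{v\in S}f_v=O(1)$ for every feasible $S\subseteq U$.

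If the headrooms in $S$ differ by a factor of at most $H_o$, this follows from
Lemma~\ref{lem:point}(b), as $\log H_o\ge1$. That settles case (b) of
Theorem~\ref{thm:main}, because the headrooms in group $i$ lie in
$[2^{2^i},2^{2^{i+1}})$.

In case (a), the links with $\ell_v\ge\ell_o$ have $2\le H_v\le H_o$ by sublinearity,
so the same argument covers them. Among the shorter links of $S$, consider those with
$2^k\ell_o\le d_{vo}<2^{k+1}\ell_o$, for $k\ge0$. Their senders lie in
$O(2^{k\alpha'})$ balls of radius $\ell_o$. By Lemma~\ref{lem:basic}(d), their $\mu_v$
sum to $O(\mu_o)$ for each ball. Hence their $t_v$ sum to $O(2^{k(\alpha'-\alpha)})$.
This is summable over $k$, and $f_v=O(t_v)$.
\end{proof}

\subsection{Adapting the weights}

Define the \emph{congestion} $F_u$ of a link by
\[
\hat e_{uv}=\min\{e_{uv},w_u,w_v\},\qquad F_u=\frac1{w_u}\sum_vx_v\hat e_{uv}.
\]
We have $\hat e_{uv}\le w_u\min\{1,4\mu_v\delta_{uv}^{-\alpha}\}
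\le2^{\alpha+2}w_uW_{vu}$. By symmetry,
\begin{equation}\label{eq:ec}
\hat e_{uv}\le2^{\alpha+2}c_w(u,v).
\end{equation}

\begin{lemma}\label{lem:step}
Condition on the weights at the start of a frame, and let $q_u$ be the probability
that $\rho_u$ doubles in it. Then
\[
q_u\le F_u\qquad\text{and}\qquad\Pr[u\notin Y\mid u\in X]\le2(q_u+\eta)/\eps .
\]
\end{lemma}

\begin{proof}
The variables $\chi_v=\xi_v(b_u,\rho_u)\hat e_{uv}/\min\{w_u,w_v\}$ are independent and
lie in $[0,1]$. Their means sum to $F_u$, and
$\min\{1,\zeta_u\}=\min\{1,\sum_v\chi_v\}\ge1-\prod_v(1-\chi_v)$. Hence
\[
F_u\ge\Ex\min\{1,\zeta_u\}\ge1-\exp(-F_u)\ge\tfrac12\min\{1,F_u\}.
\]
By the choice of the threshold, $q_u\le\Ex\min\{1,\zeta_u\}\le q_u+\eta$. This gives the
first claim, and also $\min\{1,F_u\}\le2(q_u+\eta)$.

Suppose that $u\in X$ and $\sum_{v\in X}\hat e_{uv}\le\eps w_u$. If $v\in X$ and
$w_v\ge w_u$, then $\hat e_{uv}<\min\{w_u,w_v\}$, so $e_{uv}=\hat e_{uv}$. Thus
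$u\in X'$. If $v\in X'$ and $w_v<w_u$, then the test of $v$ in Step 2 gave
$e_{uv}\le\eps w_v$, so again $e_{uv}=\hat e_{uv}$. Thus $u\in Y$. Markov's inequality
now gives $\Pr[u\notin Y\mid u\in X]\le\min\{1,F_u/\eps\}\le2(q_u+\eta)/\eps$.
\end{proof}

\begin{lemma}\label{lem:few}
For every link $o$, the expected number of doublings of $\rho_o$ in a phase is
$O(\eta R)$.
\end{lemma}

\begin{proof}
Take $\phi$ from Lemma~\ref{lem:local}. Let $w(i)$ be the weights after $i$ frames, and
let $\Phi_i=\sum_ux_u\phi_uw_u(i)$. By Lemma~\ref{lem:step}, the expected increase of
$w_u$ in a frame, given the current weights, is at most $\sum_vx_v\hat e_{uv}$. By
\eqref{eq:ec} and parts (c) and (a) of Lemma~\ref{lem:local}, there is a constant $C$
with
\[
\Ex\Phi_{i+1}\le(1+C\eta)\,\Ex\Phi_i,\qquad
\Ex w_o(i+1)\le\Ex w_o(i)+C\,\Ex\Phi_i .
\]
Part (b) gives $\Phi_0\le\eta\,2^{O(h)}\ell_{\max}^\alpha$. Summing the geometric
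series,
\[
\frac{\Ex w_o(R)}{b_o}\le1+\frac{(1+C\eta)^R\,\Phi_0}{\eta\,b_o}
\le1+\Delta^\alpha2^{O(h+\eta R)}=2^{O(\eta R)},
\]
since $\log(2\Delta)\le h\le\eta R$. The number of doublings is $\log(w_o(R)/b_o)$, so
Jensen's inequality gives the claim.
\end{proof}

\subsection{The queues}\label{sec:queues}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The power limit holds by construction, and the bound on $G$ follows from its
definition. Fix a link $u$ with $m_u>0$. In each frame, the event $u\in X$ is
independent of the current weights. By Lemmas~\ref{lem:cap}, \ref{lem:step}
and~\ref{lem:few}, the sum of $\Pr[u\notin Z\mid u\in X]$ over the $R$ frames of a phase
is $O(\eta R)$. The hidden constant does not depend on $\eta$, so we can fix $\eta$ to
make this sum at most $R/2$.

A \emph{cycle} consists of one phase of each group, and lasts $T=2\theta RG=O(Gh^3)$
slots. Let $M_k$ be the number of data slots of cycle $k$ in which $u\in Z$. Then
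\[
\Ex M_k\ge x_u\theta R/2=2m_uT .
\]
By Lemma~\ref{lem:power}(a), $u$ delivers a packet in each of these slots if it has
one. The control steps ignore the queues, and the weights are reset in each phase.
Hence the $M_k$ are i.i.d.\ and independent of the arrivals.

Let $Q_k$ be the queue at the start of cycle $k$, let $L_k$ be the number of arrivals
during that cycle, and let $U_k=(Q_k-M_k)^+$. Then $Q_{k+1}\le U_k+L_k$. So $U_0=0$ and
$U_{k+1}\le(U_k+V_k)^+$, where $V_k=L_k-M_{k+1}$. We have
\[
-\Ex V_0\ge\tfrac12\Ex M_0\ge m_uT,\qquad
\Ex[V_0^2]\le T\,\Ex[A_u^2]+m_u^2T^2+T\,\Ex M_0 .
\]
Kingman's bound gives $\Ex U_k=O(T+\Ex[A_u^2]/m_u)$. The queue is at most $L_0$ during
cycle $0$, and at most $U_k+L_k+L_{k+1}$ during cycle $k+1$. As $\Ex L_k\le T$, the
theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
Here $\Sigma\le\Delta^\alpha$. So $h=O(\log\Delta)$ and
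$G\le2+\log(1+\alpha\log\Delta/\log H_{\min})$, which gives the claims for $N>0$. If
$N=0$, let the links add to their readings a fictitious noise so small that
$H_{\min}\ge2\Sigma$. Then $G\le3$. The proof used feasible sets only through
\eqref{eq:adm}, and a transmission that succeeds with noise also succeeds without it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pc}]
The sets $S_i$ in \eqref{eq:dec} now have their own powers, but are still admissible.
With no power limit, $Z=Y$ and Lemma~\ref{lem:cap} is not needed. The only other use of
$P$ was in \eqref{eq:nu}. That bound still holds, because
$\nu_k\le\eta\min\{C_0,n2^{-\alpha k}\}$ gives $\sum_k\nu_k=O(\eta\log2n)$.
\end{proof}

\section{The Limit of Acknowledgements}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $k\ge2$. Put $\sigma=(\beta/2)^{1/\alpha}$ and $K=Ck^{1+3/\alpha}$, where
$C=C(\alpha,\beta)$ is large. We build trees of links $T_1,\dots,T_k$ on the line. The
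root of $T_i$ has \emph{rank} $i$, with its sender at $-K^{2i}$ and its receiver at $0$.
Its power is $K^{i\alpha}$. For each $1\le j<i$ and $1\le c\le k$, the root has as a
child subtree a translate of $T_j$ whose leftmost point is $\sigma K^{i+j}(k+c)/(2k)$.
The network is $T_k$, so $\log\Delta=\Theta(k\log k)$.

For large $C$, induction shows that $T_j$ has diameter at most $2K^{2j}$. Consequently,
two child subtrees of ranks $j,j'$ under a link of rank $i$ are at distance at least
$\sigma K^{i+\max\{j,j'\}}/(4k)$. Also, $T_j$ has at most $(k+1)^{j-j'}$ links of rank
$j'$. So its non-root links have total power $O(kK^{(j-1)\alpha})$, and all its links
have total power $O(K^{j\alpha})$.

Consider a link $u$ of rank $i$. A sender of rank $j$ at distance $d$ from $r_u$ causes
affectance $(K^{i+j}/d)^\alpha$. Each child of $u$ therefore causes at least $2/\beta$.
The other links are of three kinds.
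\begin{enumerate}
\item An ancestor of rank $i'$ has its sender at distance at least $K^{2i'}$. The
ancestors cause $O(K^{-\alpha})$ in total.
\item A child subtree of rank $j$ lies at distance at least $\sigma K^{i+j}/2$. The
non-root links of the at most $k^2$ child subtrees cause $O(k^3K^{-\alpha})$.
\item An ancestor of rank $i'$ has at most $k^2$ child subtrees that do not contain $u$.
Each causes $O(k^\alpha K^{(i-i')\alpha})$. Over all ancestors this is
$O(k^{2+\alpha}K^{-\alpha})$.
\end{enumerate}
For large $C$ these sum to at most $1/\beta$. Thus a transmission succeeds if and only
if all children of the link are silent. The links of even depth form a feasible set,
and so do those of odd depth. Bernoulli arrivals at rate $\gamma/2$ on every link
therefore lie in $\gamma\Lambda$.

Condition on the shared coins. By induction on the rank, the history of a link is a
function of the arrivals and private coins in its subtree. This function is the same
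for all links of a given rank. In particular, the children of a link behave
independently. Fix a slot, and let $q_i$ be the probability that a link of rank $i$
transmits in it. That link succeeds with probability at most
\[
\min\Bigl\{q_i,\ \prod_{j<i}(1-q_j)^k\Bigr\}.
\]
Sum over $i$. The indices with $\sum_{j<i}q_j<1$ contribute at most $2$, and the others
contribute at most $k\exp(-k)\le1$. This holds for every value of the shared coins.

Now pick one link of each rank. In expectation, these $k$ links deliver at most $3$
packets per slot and receive $k\gamma/2$. Stability forces
$\gamma\le6/k=O(\log\log\Delta/\log\Delta)$.
\end{proof}

\end{document}
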